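# The Many-One Complexity of Edge Covers, with a Dichotomy for Bayesian Networks Specified in DL-Lite and ALCI

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cozman and Mauá proved that inference in Bayesian networks specified in negation-free DL-Lite is polynomial when all assignments are positive and the domain size $N$ is in unary. With negative assignments to roles, inference amounts to counting edge covers and still has a deterministic approximation scheme. We prove that it is then $\mathsf{PP}$-complete with respect to *many-one* reductions. This holds for a fixed specification with one role and $N^\delta$ negative assignments, for any fixed $\delta>0$. The same construction shows that it is $\mathsf{PP}$-complete to decide whether most edge sets of a bipartite graph are edge covers. We then classify all acyclic specifications in ALC with inverse roles. For unary domain size and arbitrary assignments, the query complexity of each one is polynomial or many-one $\mathsf{PP}$-complete, and one can decide which.

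## 1 Introduction

A few logical definitions and a few probabilities can describe a Bayesian network over a large population. The cost of inference then depends on the logic, and Cozman and Mauá [6] charted this dependence for many languages. Their main tractability result concerns $\mathsf{DLLite^{nf}}$, the negation-free fragment of DL-Lite: with unary domain size, inference is polynomial provided that all assignments are positive [6, Theorem 17]. In this paper we ask how much of that proviso can be removed.

A small example contains the whole difficulty. Let $r(x,y)$ mean that $x$ writes to $y$, fix a rational $\alpha\in(0,1)$, and let $\mathbb S_\alpha$ be the specification
$$\mathbb P(r(x,y)=1)=\alpha,\qquad \mathsf{sender}(x)\equiv\exists y:r(x,y),\qquad \mathsf{receiver}(x)\equiv\exists y:r(y,x).$$
The probability that certain people are senders and certain people are receivers is easy to compute. Now suppose we learn, for some pairs, that no message was sent. The remaining pairs form a bipartite graph, and we want the probability that a random set of its edges covers the given senders and receivers.

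Counting edge covers of bipartite graphs is $\#\mathsf P$-hard with respect to Turing reductions ([4]; see also [2, Theorem D.1]). It also has a fully polynomial-time approximation scheme [13, 14]. Cozman and Mauá, however, classify the decision "is $\mathbb P(\mathbf Q|\mathbf E)>\gamma$?" by many-one reductions, which do not identify $\mathsf{PP}$ with $\mathsf P^{\mathsf{PP}}$. Their Table 1 lists the query complexity of $\mathsf{DLLite^{nf}}$ as $\mathsf{PP}$-complete in this sense. But the hardness argument they give takes the specification as part of the input, so it does not cover that entry.

The approximation scheme is an obstacle to supplying a proof. It decides every instance whose threshold differs from the answer by an inverse polynomial fraction. A reduction must therefore produce a hard instance together with a very accurate prediction of its probability.

Earlier work on approximable counting problems avoids making such a prediction. Zankó's reduction to the permanent [19] recovers the answer as a residue. Curticapean [7] expresses a hard count as the difference between the numbers of perfect matchings of *two* graphs. Chan and Pak [5] show that several equality tests lie outside the polynomial hierarchy unless it collapses, by an argument that does not give many-one hardness. We know of no earlier many-one hardness result, even for $\mathsf{NP}$, for comparing the number of edge covers with a given number.

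We give a reduction whose prediction is exact. From a propositional sentence $\phi$ with $\#\phi$ models, it builds a query of probability
$$A+B\cdot\#\phi,$$
where $A$ and $B>0$ are computed in polynomial time. From this we derive lower bounds for edge covers and for DL-Lite, and a dichotomy that covers every specification in the three description logics of [6].

Section 2 fixes notation. Section 3 deals with edge covers, Section 4 with DL-Lite, and Section 5 with the dichotomy. Section 6 lists open questions. *The proofs are in Appendix A.*

## 2 Some notation and background

We use the framework of [6]. A *specification* $\mathbb S$ gives each relation either a rational probability, in which case the relation is a *root*, or a definition. Definitions are acyclic. On the domain $[N]=\{1,\dots,N\}$, the ground atoms of the roots are independent and determine all other atoms. Unary relations are *concepts* and binary relations are *roles*. An *assignment* gives a ground atom the value $1$ (positive) or $0$ (negative).

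The language $\mathsf{QINF}[\mathbb S]$ contains the tuples $(N,\mathbf Q,\mathbf E,\gamma)$ with $\mathbb P(\mathbf E)>0$ and $\mathbb P(\mathbf Q|\mathbf E)>\gamma$. Here $\mathbf Q$ and $\mathbf E$ are sets of assignments and $\gamma\in[0,1]$ is rational. *The domain size is always in unary.* For every function-free first-order specification, $\mathsf{QINF}[\mathbb S]$ is in $\mathsf{PP}$ [6, Theorem 7].

Given $\phi$ and an integer $k$, deciding $\#\phi>k$ is $\mathsf{PP}$-complete, and deciding $\#\phi=k$ is $\mathsf{C_=P}$-complete [15, 18]. Completeness refers to polynomial-time many-one reductions unless we say otherwise.

It helps to view $r$ as an $N\times N$ matrix.

**Definition 1.** A *pattern* $\Pi=(R,C,F)$ consists of *constrained rows* $R\subseteq[N]$, *constrained columns* $C\subseteq[N]$, and *forbidden cells* $F\subseteq[N]^2$. Put $0$ in the forbidden cells, and put $1$ in each other cell independently with probability $\alpha$. A row or column is *empty* if it contains no $1$. For rational $\zeta$, let
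$$Z_\zeta(\Pi,N)=\mathbb E\Big[\prod_{v\in R}\big(1+\zeta\,[\text{row }v\text{ is empty}]\big)\prod_{c\in C}[\text{column }c\text{ is not empty}]\Big].$$

Thus $Z_{-1}(\Pi,N)$ is the probability that no constrained row or column is empty. It equals $\mathbb P(\mathbf Q|\mathbf E)$ in $\mathbb S_\alpha$ for the query
$$\mathbf Q=\{\mathsf{sender}(v)=1\}_{v\in R}\cup\{\mathsf{receiver}(c)=1\}_{c\in C},\qquad \mathbf E=\{r(v,c)=0\}_{(v,c)\in F}.\tag{1}$$
Other values of $\zeta$ are needed only for the dichotomy.

## 3 The complexity of counting edge covers

Our many-one lower bounds all rest on the following identity.

**Theorem 1.** *Fix rationals $\alpha\in(0,1)$ and $\zeta\ne0$. From a propositional sentence $\phi$ one can compute in polynomial time a pattern $\Pi$, with at most seven forbidden cells per column, and a unary integer $N_0$, such that for all $N\ge N_0$*
$$Z_\zeta(\Pi,N)=A+B\cdot\#\phi .$$
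*The rationals $A$ and $B>0$ are computable from $\phi$ and $N$ in time polynomial in $|\phi|$ and $N$.*

The proof combines two ideas. First, $Z_\zeta$ is a sum over sets of rows, in which every column contributes a factor. We begin with a pattern that is symmetric in the constrained rows and has many columns of every kind. Deleting a column then *divides* by its factor, and quotients of these factors produce arbitrary local interactions.

Second, we arrange the interactions in a ring whose signs depend on a truth assignment. The sum over the ring depends only on the product of the signs. This fact is familiar from frustration in spin glasses [16], and a similar parity phenomenon underlies the graphs of Cai, Fürer and Immerman [3].

For a graph $H$, let $\mathrm{EC}_\alpha(H)$ be the probability of obtaining an edge cover when each edge is kept independently with probability $\alpha$.

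**Theorem 2.** *Fix a rational $\alpha\in(0,1)$.*

*(a) Given a simple bipartite graph $H$ and a rational $\gamma$, deciding $\mathrm{EC}_\alpha(H)>\gamma$ is $\mathsf{PP}$-complete, and deciding $\mathrm{EC}_\alpha(H)=\gamma$ is $\mathsf{C_=P}$-complete.*

*(b) The first problem remains $\mathsf{PP}$-complete for every fixed rational $\gamma\in(0,1)$.*

Take $\alpha=\gamma=1/2$, and read edges as propositions and vertices as clauses. Then MAJSAT is $\mathsf{PP}$-complete for monotone CNF sentences in which every proposition occurs exactly twice, two clauses share at most one proposition, and the intersection graph of the clauses is bipartite. The tractable model counting class of [6, Appendix B] is also monotone, read-twice and linear, but has a *complete* bipartite intersection graph.

With one occurrence per proposition MAJSAT is trivial. With bounded clause width it is polynomial, by a theorem of Akmal and Williams [1].

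## 4 Specifications based on DL-Lite: negative assignments

We can now prove the entry in the table of [6], in a stronger form.

**Theorem 3.** *For every rational $\alpha\in(0,1)$, $\mathsf{QINF}[\mathbb S_\alpha]$ is $\mathsf{PP}$-complete on queries of the form (1). It remains so under either one of these restrictions:*

*(a) $\gamma$ is a fixed rational in $(0,1)$;*

*(b) $|\mathbf E|\le N^\delta$ for a fixed $\delta>0$, and no individual is the second argument of more than seven assignments in $\mathbf E$.*

Part (b) is not a matter of padding, since each added individual is a possible correspondent of everyone and changes the probability. It uses the fact that Theorem 1 holds for all large $N$.

With Turing reductions we can locate the end of tractability more precisely.

**Theorem 4.** *Fix a rational $\alpha\in(0,1)$. Consider queries to $\mathbb S_\alpha$ in which all assignments to concepts are positive, and let $k$ be the number of negative assignments to $r$.*

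*(a) Inference takes time $2^{O(k)}$ times a polynomial. It is polynomial if the negative assignments occupy at most two cells in each row and each column.*

*(b) If they may occupy three cells per row and two per column, inference is $\mathsf{PP}$-hard with respect to Turing reductions. Under the Exponential Time Hypothesis, it cannot then be done in time $2^{o(k)}$ times a polynomial.*

Part (a) is included for comparison. Evidence on roles is known to be tractable for two-variable models when it has bounded Boolean rank [17] or bounded treewidth [12]. Table 1 collects these results.

| Negative assignments to $r$ | Complexity |
|---|---|
| None | In $\mathsf P$ [6] |
| $O(\log N)$ in total | In $\mathsf P$ |
| At most two per row and column | In $\mathsf P$ |
| At most three per row and two per column | $\mathsf{PP}$-complete (Turing) |
| At most $N^\delta$ in total and seven per column | $\mathsf{PP}$-complete (many-one) |
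| Unrestricted, with $\gamma=1/2$ | $\mathsf{PP}$-complete (many-one) |

*Table 1: Query complexity of $\mathbb S_\alpha$ when all assignments to concepts are positive.*

## 5 Specifications based on ALC with inverse roles: a dichotomy

In [6], a language has hard query complexity as soon as one of its specifications does. A user may rather wish to know about the specification at hand.

**Definition 2.** In an $\mathsf{ALCI}$ specification all relations are concepts or roles, and all roles are roots. Concepts are defined by Boolean combinations of the formulas
$$Y(x),\qquad \exists y:r(x,y)\wedge Y(y),\qquad \exists y:r(y,x)\wedge Y(y),$$
where $Y$ is a unary relation and $r$ is a role.

Probabilities $0$ and $1$ are allowed, so the top concept and the universal role are available. Hence $\mathsf{ALCI}$ covers the languages $\mathsf{ALC}$, $\mathsf{EL}$ and $\mathsf{DLLite^{nf}}$ of [6].

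**Theorem 5.** *For every $\mathsf{ALCI}$ specification $\mathbb S$, either the probability of any set of assignments is computable in polynomial time, or $\mathsf{QINF}[\mathbb S]$ is $\mathsf{PP}$-complete. An algorithm given $\mathbb S$ returns an alternative that holds.*

The proof finds two sources of hardness. A concept may depend on properties of an individual's neighbors along a random role. Or the concepts may detect both ends of the same random role, as in $\mathbb S_\alpha$. Theorem 1 applies to both. When neither occurs, every probability is a short signed sum of products over individuals.

## 6 Conclusion

The polynomial algorithm for DL-Lite tolerates few negative assignments to roles. For $\mathbb S_\alpha$, logarithmically many are harmless, while $N^\delta$ of them make inference complete for $\mathsf{PP}$, although it remains easy to approximate. Within $\mathsf{ALCI}$, no specification has intermediate query complexity.

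Our reduction needs rows with many forbidden cells. We do not know whether Theorem 4(b) holds with many-one reductions, or whether Theorem 2(a) holds for bounded degree. It would also be useful to classify specifications when only positive assignments are allowed.

## Appendix A: Proofs

Throughout, $q=1-\alpha$. If a reduction computes a threshold outside $[0,1]$, the answer is known, and it outputs a fixed instance with that answer.

### Theorem 1: the exact reduction

Let $F_c$ be the set of rows forbidden in column $c$, and let $d_v$ be the number of forbidden cells in row $v$. Expand the product over $R$ in Definition 1. When the rows in $S$ are empty, column $c$ has $N-|S|-|F_c\setminus S|$ cells left that can hold a $1$. Therefore
$$Z_\zeta(\Pi,N)=\sum_{S\subseteq R}\ \prod_{v\in S}\zeta q^{N-d_v}\ \prod_{c\in C}\big(1-q^{N-|S|-|F_c\setminus S|}\big).\tag{2}$$

**Lemma 1.** *Suppose we are given a set of rows $R$ and a function $h(S)=\sum_{t=1}^L h_t(S\cap D_t)$ on its subsets. Here each $D_t\subseteq R$ has seven elements and each $h_t$ takes values in $\{-1,0,1\}$. In polynomial time one can build a pattern $\Pi=(R,C,F)$ with at most seven forbidden cells per column, and a unary $N_0$, such that for $N\ge N_0$*
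$$Z_\zeta(\Pi,N)=\sum_{S\subseteq R}W_{|S|}\;a_{|S|}^{\,h(S)} .$$
*The rationals $W_k$ and $a_k$ are computable in time polynomial in the input and $N$. They satisfy $a_k>1$, and $W_k>0$ for even $k$.*

*Proof.* Set aside seven unconstrained *spare* rows. For $I\subseteq R$ and $j\ge0$ with $|I|+j\le7$, a column of *kind* $(I,j)$ is a constrained column whose forbidden cells lie in the rows of $I$ and in the first $j$ spare rows. For $|S|=k$, its factor in (2) is $\psi_k(j+|I\setminus S|)$, where
$$\psi_k(u)=1-q^{N-k-u},\qquad 0\le u\le7 .$$
These numbers are positive when $N\ge|R|+8$.

Begin with $2^7L$ columns of each kind. There are polynomially many kinds. The collection is invariant under permutations of $R$, so the product of its factors is a number $V_k>0$ that depends on $S$ only through $k$. We compute $V_k$ from any one set of size $k$.

Next, for each $t$ and each pair $K,I\subseteq D_t$, change the number of columns of kind $(I,|K\setminus I|)$ by
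$$(-1)^{|K\triangle I|}\,h_t(K).$$
This kind exists because $|I\cup K|\le7$. A given kind is affected at most once per pair $(t,K)$, so no number becomes negative.

To find the effect of these changes, we use the polynomial identity
$$\sum_{I\subseteq D_t}(-1)^{|K\triangle I|}X^{|K\setminus I|+|I\setminus S|}=[S\cap D_t=K]\,(1-X)^7.\tag{3}$$
Indeed, the left side is a product over $v\in D_t$. An element $v\in K$ contributes $X^{[v\notin S]}-X=[v\in S](1-X)$. An element $v\notin K$ contributes $1-X^{[v\notin S]}=[v\notin S](1-X)$.

Apply the linear map $X^u\mapsto\ln\psi_k(u)$ to (3) and exponentiate:
$$\prod_{I\subseteq D_t}\psi_k\big(|K\setminus I|+|I\setminus S|\big)^{(-1)^{|K\triangle I|}}=a_k^{[S\cap D_t=K]},\qquad a_k=\prod_{u=0}^7\psi_k(u)^{(-1)^u\binom7u}.$$
Raise this to the power $h_t(K)$ and multiply over $t$ and $K$. It follows that the product of all column factors is now $V_k\,a_k^{h(S)}$. Expanding the logarithms gives
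$$\ln a_k=\sum_{\nu\ge1}\frac{q^{(N-k)\nu}\,(q^{-\nu}-1)^7}{\nu}>0 .$$

Finally, give all rows of $R$ the same number $\Delta$ of forbidden cells, placing each additional cell in a new unconstrained column. Let $N_0$ be the larger of $|R|+8$ and the number of columns used. Then (2) has the stated form, with $W_k=(\zeta q^{N-\Delta})^kV_k$. $\square$

*Proof of Theorem 1.* For a polynomial $f$ over $\mathbb F_2$, let $\mathrm{gap}(f)=\sum_b(-1)^{f(b)}$, the sum being over all values of its variables. We first use a standard passage to cubic polynomials (compare [8]).

Write $\phi$ as a circuit of NAND gates and introduce a variable for each gate. Correctness of the gates and acceptance are expressed by equations $e_1=\dots=e_s=0$ of degree at most two, which have $\#\phi$ solutions. With new variables $z_i$, put $f=\sum_i z_ie_i$. Summing first over the $z_i$ gives
$$\mathrm{gap}(f)=2^s\,\#\phi .$$
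Let $f$ have $n$ variables, and write $f=f_1+\dots+f_m$, where each $f_t$ is zero or a monomial of degree at most three. By adding zero terms, assume that $m$ is even and $m\ge4$. Put $L=n+m$.

*The ring.* Let $R$ consist of disjoint ordered pairs of rows $x_1,\dots,x_n,y_1,\dots,y_L$, and write $y_{L+1}=y_1$. For $S\subseteq R$ and a pair $p=(p',p'')$, define
$$\chi(p)=[p'\in S]-[p''\in S]\in\{-1,0,1\}.$$
Let $b_i=[x_i'\in S]$, and define the couplings
$$J_t=\chi(x_t)^2\quad(1\le t\le n),\qquad J_{n+t}=(-1)^{f_t(b)}\quad(1\le t\le m).$$
Set $h_t=J_t\,\chi(y_t)\,\chi(y_{t+1})$ and $h=\sum_{t=1}^Lh_t$. Each $h_t$ takes values in $\{-1,0,1\}$ and depends on at most seven rows. Apply Lemma 1. Writing $[X^k]$ for the coefficient of $X^k$, we have
$$Z_\zeta(\Pi,N)=\sum_kW_k\,[X^k]\Phi_{a_k}(X),\qquad\text{where }\ \Phi_a(X)=\sum_{S\subseteq R}X^{|S|}a^{h(S)} .$$

*Cancellation.* Put $\lambda=(a+a^{-1})/2-1$ and $\mu=(a-a^{-1})/2$. For $u\in\{-1,0,1\}$ we have $a^u=(1+\lambda u^2)+\mu u$. Hence
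$$\Phi_a(X)=\sum_{O\subseteq[L]}\ \sum_{S\subseteq R}X^{|S|}\prod_{t\in O}\mu h_t\prod_{t\notin O}(1+\lambda h_t^2).$$
Suppose $O$ is neither empty nor all of $[L]$. Then for some $t$, exactly one of the cyclically consecutive indices $t-1$ and $t$ belongs to $O$. Exchange the two rows of $y_t$. This preserves $|S|$, negates $h_{t-1}$ and $h_t$, and preserves every other $h_i$. It is therefore an involution on the sets $S$ that negates the summand, and the inner sum is zero.

*The term $O=[L]$.* Its summand is
$$X^{|S|}\,\mu^L\,(-1)^{f(b)}\prod_{i=1}^n\chi(x_i)^2\prod_{t=1}^L\chi(y_t)^2 .$$
This vanishes unless $S$ contains exactly one row of every pair. For each $b$ there are $2^L$ such sets, all of size $n+L$. The term is thus $(a-a^{-1})^L\,X^{n+L}\,\mathrm{gap}(f)$.

*The term $O=\emptyset$.* Call it $\Phi_a^0(X)$. Since $J_t^2=1$ for $t>n$, it does not involve the monomials of $f$. A pair with $\chi^2=e$ has generating function $w_e$, where $w_0=1+X^2$ and $w_1=2X$. Each pair $x_t$ now occurs in only one factor, so it can be summed out. We obtain $\Phi_a^0=\operatorname{tr}(U_1^nU_2^m)$ for the $2\times2$ matrices
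$$U_1(e,e')=w_e\big((1+X)^2+2\lambda Xee'\big),\qquad U_2(e,e')=w_e(1+\lambda ee'),\qquad e,e'\in\{0,1\}.$$
So $\Phi^0_a$ is computable in polynomial time.

Let $\ell=n+L$. We have shown that $Z_\zeta(\Pi,N)=A+B\cdot\#\phi$, where
$$A=\sum_kW_k\,[X^k]\Phi^0_{a_k}(X),\qquad B=2^s\,W_\ell\,(a_\ell-a_\ell^{-1})^L .$$
As $\ell=2n+m$ is even and $a_\ell>1$, we have $B>0$. $\square$

### Theorem 2: edge covers

*Proof.* If $\alpha$ has denominator $d$ and $H$ has $e$ edges, then $d^e\,\mathrm{EC}_\alpha(H)$ is a $\#\mathsf P$ function. This gives membership in $\mathsf{PP}$ and in $\mathsf{C_=P}$.

For hardness, take $(\phi,k)$ and apply Theorem 1 with $\zeta=-1$. Let $H_0$ be the bipartite graph whose vertices are the $N$ rows and $N$ columns, and whose edges are the cells outside $F$. *Mark* the constrained rows and columns. All marked vertices are covered with probability $Z=A+B\cdot\#\phi$.

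(a) Attach a new leaf to each of the $u$ unmarked vertices, obtaining $H$. Every edge cover contains the new edges, so $\mathrm{EC}_\alpha(H)=\alpha^uZ$. Take $\gamma=\alpha^u(A+Bk)$.

(b) Choose a polynomially bounded $N\ge N_0$ with $(|R|+|C|)\,q^{N-|F|}<1-\gamma$. By the union bound, $Z>\gamma$. Put $\eta=A+B(k+\frac12)$. Then $\#\phi>k$ if and only if $Z>\eta$, and in any case $|Z-\eta|\ge B/2$. If $\eta\le\gamma$ or $\eta\ge1$, the answer is known. Otherwise let $\xi=\gamma/\eta\in(\gamma,1)$.

We approximate $\xi$ greedily. Start with $\pi=1$. For $j=1,\dots,J$, multiply $\pi$ by $1-q^j$ as many times as possible while keeping $\pi\ge\xi$. After stage $j$,
$$\pi(1-q^j)<\xi\le\pi .$$
Stage $1$ uses a bounded number of factors, because $\xi>\gamma$. If stage $j+1$ uses $i$ factors, then $(1-q^{j+1})^i>1-q^j$. Hence $iq^{j+1}<q^j/(1-q)$, and $i$ is bounded too. At the end, $0\le\pi-\xi\le q^J$.

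For each factor $1-q^j$ used, add to $H_0$ a marked column adjacent to $j$ new unmarked rows. All marked vertices are now covered with probability $Z\pi$. Let $u$ be the current number of unmarked vertices.

Add $T$ further unmarked rows and $T$ further unmarked columns, and join each of them to all unmarked vertices on the opposite side. Call the result $H$. Every unmarked vertex has degree at least $T$, and no marked vertex has gained an edge. Thus
$$|\mathrm{EC}_\alpha(H)-Z\xi|\le q^J+(u+2T)q^T .$$
Since $B$ has polynomially many bits, we can choose $J$ and then $T$, both polynomially bounded, so that the right side is less than $\gamma B/2$. On the other hand, $|Z\xi-\gamma|=\xi|Z-\eta|>\gamma B/2$. Therefore $\mathrm{EC}_\alpha(H)>\gamma$ exactly when $\#\phi>k$. $\square$

### Theorem 3: a fixed DL-Lite specification

*Proof.* Membership follows from [6, Theorem 7]. For (a), take the graph $H$ of Theorem 2(b). Let its two sides be $R$ and $C$, and forbid every cell that is not an edge. Then query (1) has probability $\mathrm{EC}_\alpha(H)$.

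For (b), apply Theorem 1 with $\zeta=-1$ and a polynomially bounded $N\ge\max(N_0,|F|^{1/\delta})$. Use query (1) with $\gamma=A+Bk$. $\square$

### Theorem 4: few negative assignments

*Proof.* A positive assignment to $r$ removes the constraints on its row and its column. So the probability of a consistent set of assignments is the probability of its role assignments times some $Z_{-1}(\Pi,N)$ with $|F|\le k$.

Let $e(S,T)$ be the number of forbidden cells that lie in a row of $S$ or a column of $T$. Define
$$\Gamma(X,Y)=\sum_{S\subseteq R,\;T\subseteq C}X^{|S|}Y^{|T|}q^{-e(S,T)}=\sum_iX^i\,\Gamma_i(Y).$$
Those rows and columns contain $N|S|+N|T|-|S||T|-e(S,T)$ cells that are not forbidden. By inclusion and exclusion,
$$Z_{-1}(\Pi,N)=\sum_i(-q^N)^i\,\Gamma_i(-q^{N-i}).\tag{4}$$

(a) View $F$ as a bipartite graph. The summand of $\Gamma$ is a product of vertex and edge factors, so $\Gamma$ factors over connected components. Each component can be handled by enumeration in $2^{O(k)}$ arithmetic operations. If all degrees are at most two, the components are paths and cycles, and products of $2\times2$ matrices suffice.

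(b) We use two facts about graphs of maximum degree three with $n$ vertices. Counting their independent sets is $\#\mathsf P$-hard [9]. Under the Exponential Time Hypothesis, their independence number cannot be found in time $2^{o(n)}$ [10, 11].

Given such a graph, attach new leaves until each original vertex has degree three. Make every vertex a row and every edge a constrained column. Constrain only the original vertices, and forbid the incidences. Then $k=3n$, with at most three forbidden cells per row and two per column. We have
$$\Gamma(X,-1)=\sum_{S\subseteq R}(q^{-3}X)^{|S|}\prod_{c\in C}\big(1-q^{-|F_c\setminus S|}\big).$$
The product vanishes unless $S$ is independent. In that case exactly $3|S|$ edges meet $S$, each in one vertex. Consequently
$$\Gamma(X,-1)=(1-q^{-2})^{|C|}\sum_{S\text{ independent}}\Big(\frac{X}{(1+q)^3}\Big)^{|S|}.$$
So $\Gamma$ gives the number of independent sets of each size.

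It remains to recover $\Gamma$. An oracle for inference yields exact probabilities by binary search. Adding $t$ constrained columns without forbidden cells multiplies term $i$ of (4) by $(1-q^{N-i})^t$. For a fixed, large enough $N$, the values $t=0,\dots,n$ give a nonsingular Vandermonde system, which determines every $\Gamma_i(-q^{N-i})$. Repeating this for $|C|+1$ consecutive values of $N$ determines every $\Gamma_i$. All these queries have polynomial size and the same $3n$ negative assignments, so both claims follow. $\square$

### Theorem 5: the dichotomy

*Proof.* Membership in $\mathsf{PP}$ follows from [6, Theorem 7]. We first set up notation that accounts for universal roles, and then consider three cases.

**Types.** A root is *random* if its probability is strictly between $0$ and $1$. A *world* is an interpretation of positive probability on some finite domain. It is determined by an arbitrary choice of the atoms of the random roots.

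A *direction* $\rho$ is a random role or the inverse of one, and $\bar\rho$ is the opposite direction. We call $b$ a *$\rho$-neighbor* of $a$ if $\rho(a,b)$ holds. The *type* of $a$ is the set containing the random unary roots true at $a$ and the directions in which $a$ has a neighbor.

**Contexts.** List all concepts as $Y_1,\dots,Y_n$, parents first. Let $g\in\{0,1\}^i$ with $0\le i\le n$. A world *has context* $g$ if, for each $j\le i$, $Y_j$ is nonempty exactly when $g_j=1$. We call $g$ a *context* if some world has it.

For $j\le\min(i+1,n)$, define $Y_j^g$ by unfolding the definition of $Y_j$ with two changes. A restriction on $Y_l$ along a role of probability one becomes the constant $g_l$. A restriction along a role of probability zero becomes false. Induction on $j$ gives:

**(C1)** A world has context $g$ if and only if, for each $j\le i$, $Y_j^g$ is nonempty exactly when $g_j=1$. In such a world, $Y_j=Y_j^g$ for all $j\le\min(i+1,n)$.

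Let $\mathcal K_g$ be the class of worlds in which $Y_j^g$ is empty whenever $g_j=0$. Let $\Theta_g$ be the set of types that occur in these worlds. Call $g$ *local* if $i=n$, or if throughout $\mathcal K_g$ the value of $Y_{i+1}^g$ at an individual is a function of its type.

From now on $g$ is a context whose proper prefixes are local. For $i>0$, $g'$ denotes its prefix of length $i-1$.

**(C2)** Throughout $\mathcal K_g$, each $Y_j^g$ with $j\le i$ is a function of the type. Moreover, a world is in $\mathcal K_g$ if and only if all its types are in $\Theta_g$.

The first claim holds because $\mathcal K_g$ is contained in the class of each prefix. For the second, use induction. A world with types in $\Theta_g\subseteq\Theta_{g'}$ lies in $\mathcal K_{g'}$. If $g_i=0$, the function giving $Y_i^g$ vanishes on $\Theta_g$, so the world lies in $\mathcal K_g$.

**Extensions.** A random role, and each of its two directions, is *live* if the role is nonempty in some world of $\mathcal K_g$. A type is *admissible* if all its directions are live.

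By taking a disjoint union, fix a world $M\in\mathcal K_g$ in which all of $\Theta_g$ occurs. Call its individuals *old*. For each live $\rho$, choose an old $b_\rho$ whose type contains $\bar\rho$. An *extension* of $M$ adds new individuals while preserving the random atoms among the old individuals, as well as their types.

The *switches* of a new individual $a$ are its random unary atoms and the atoms $\rho(a,b_\rho)$ for live $\rho$. They do not affect old types, and they can give $a$ any admissible type.

For an extension, let $\mathbf G$ contain the assignments $Y_j(a)=0$ for all individuals $a$ and all $j$ with $g_j=0$. For each $j$ with $g_j=1$, let it also contain $Y_j(b)=1$ for one old $b$ that satisfies $Y_j^g$ in $M$. Such a $b$ exists because $g$ is a context. From (C1) and (C2) we obtain:

**(C3)** An extension satisfies $\mathbf G$ if and only if all new individuals have types in $\Theta_g$. It then has context $g$.

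We need one more fact.

**(C4)** If $g_i=1$, then $\Theta_g=\Theta_{g'}$. If $g_i=0$, a type admissible for $g$ is in $\Theta_g$ if and only if it is in $\Theta_{g'}$ and $Y_i^g$ vanishes on it.

Only the last "if" needs proof. Add to $M$ one individual of the given type, using its switches. The resulting world is in $\mathcal K_{g'}$ by (C2), and $Y_i^g$ is empty in it.

In Cases 1 and 2 we build extensions of $M$. The evidence fixes the random atoms of $M$, and it sets every other random atom to $0$ unless we say otherwise.

**Case 1: some context is not local.** Take a shortest such $g$. By (C2), the value of $Y_{i+1}^g$ at an individual of a world in $\mathcal K_g$ is a function $\Psi(\theta,P)$. Here $\theta$ is the individual's type, $P=(P_\sigma)_\sigma$, and $P_\sigma$ is the set of types of its $\sigma$-neighbors.

Put $\Theta^\sigma=\{\tau\in\Theta_g:\bar\sigma\in\tau\}$. A *profile* for $\theta$ is a tuple $P$ with $P_\sigma=\emptyset$ for $\sigma\notin\theta$, and $\emptyset\ne P_\sigma\subseteq\Theta^\sigma$ for $\sigma\in\theta$. A new individual of type $\theta$ can be given any profile by joining it to old individuals.

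As $g$ is not local, $\Psi(\theta,\cdot)$ is not constant on profiles for some $\theta\in\Theta_g$. Let $P^*$ be the largest profile under inclusion. Let $P$ be maximal among the profiles with $\Psi(\theta,P)\ne\Psi(\theta,P^*)$, and choose $\rho\in\theta$ with $P_\rho\ne\Theta^\rho$.

Given a graph $H$, add the following individuals.

- For each edge, add an individual whose switch for $\bar\rho$ is $1$ and whose other switches are unassigned.
- For each vertex, add an individual of type $\theta$ whose old neighbors give it profile $P$. Make the individuals of its incident edges further $\rho$-neighbors of it.

Put $\mathbf G$ in the evidence. By (C3), the types of the edge individuals are then independent and identically distributed, with support $\Theta^\rho$. Each lies outside $P_\rho$ with a rational probability $p\in(0,1)$ that does not depend on $H$.

By maximality of $P$, the concept $Y_{i+1}$ takes the value $\Psi(\theta,P^*)$ at a vertex exactly when some incident edge has a type outside $P_\rho$. Let $\mathbf Q$ assign this value at all vertices. Its conditional probability is $\mathrm{EC}_p(H)$, so Theorem 2 gives $\mathsf{PP}$-hardness.

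**Visibility.** In the remaining cases all contexts are local. For an admissible type $\theta$, let $\mathrm{val}_g(\theta)=\bot$ if $\theta\notin\Theta_g$. Otherwise let $\mathrm{val}_g(\theta)$ be the list of values of $Y_j^g$ on $\theta$, for $j\le\min(i+1,n)$.

A *$\rho$-pair* consists of admissible types $\theta_0\not\ni\rho$ and $\theta_1=\theta_0\cup\{\rho\}$. It is a *witness* if $\mathrm{val}_g(\theta_0)\ne\mathrm{val}_g(\theta_1)$. The direction $\rho$ is *visible* for $g$ if it has a witness.

**Case 2: for some context, both directions of some role are visible.** Take a shortest such $g$. We claim that one of the two directions has a witness with both types in $\Theta_g$.

If $i=0$, every type is in $\Theta_g$. If $i>0$, one of the two directions is not visible for $g'$. The two types of its witness for $g$ are admissible for $g'$, so they have the same $\mathrm{val}_{g'}$, which records $Y_i^g$. By (C4), both or neither are in $\Theta_g$. Since they form a witness, both are.

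Call this direction $\bar\rho$. Let $\alpha$ be the probability of the role. Given a pattern, add distinct new individuals for its $N$ rows and $N$ columns. Leave $\rho(v,c)$ unassigned for each cell $(v,c)\notin F$.

For an unconstrained row, use its switches to fix a type in $\Theta_g$ that contains $\rho$. Do the same with $\bar\rho$ for an unconstrained column.

For a constrained column, take the witness $(\theta_0,\theta_1)$ just found. Set the switches according to $\theta_0$, and put the values $\mathrm{val}_g(\theta_1)$ in $\mathbf Q$. Put $\mathbf G$ in $\mathbf Q$ as well. This requires the column to be nonempty.

For the constrained rows there are two possibilities. In each, let $p_1$ be the probability that a row meets its requirements given that it is nonempty, and let $p_0$ be this probability given that it is empty.

- Some witness $(\theta_0,\theta_1)$ for $\rho$ has $\theta_1\in\Theta_g$. Treat the rows as we treated the columns. Then $p_1=1$ and $p_0=0$.
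- No witness for $\rho$ has this property. Then $\theta_1\in\Theta_g$ implies $\theta_0\in\Theta_g$ for every $\rho$-pair, and the converse fails for a witness. Also, some $\rho$-pair has $\theta_1\in\Theta_g$, because $\rho$ is live. Set the switch for $\rho$ to $0$, leave the other switches unassigned, and require only $\mathbf G$. Then $p_0>p_1>0$.

In both situations $\zeta=p_0/p_1-1$ is a fixed nonzero rational. By (C1) and (C3),
$$\mathbb P(\mathbf Q|\mathbf E)=p_1^{|R|}\,Z_\zeta(\Pi,N).$$
Theorem 1 gives $\mathsf{PP}$-hardness, with threshold $p_1^{|R|}(A+Bk)$.

**Case 3: neither of the above.** To compute the probability of a set of assignments, sum over the constantly many contexts $g$ of length $n$. Use (C1) to replace each $Y_j$ by $Y_j^g$. Remove the nonemptiness conditions by inclusion and exclusion. By (C2), we are left with constantly many events, each stating that:

- the random roles that are not live are empty;
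- the assignments to roles hold;
- for each individual, $\mathrm{val}_g$ of its type lies in a prescribed set that excludes $\bot$.

On admissible types, $\mathrm{val}_g$ depends only on the unary roots and the visible directions. Allot each random unary atom to its individual. For a random role $r$, allot $r(a,b)$ to $a$ if the direction $r$ is visible, and to $b$ otherwise.

No role is visible in both directions. The event is therefore an intersection of independent events, one for each individual, each depending only on the atoms allotted to that individual.

Condition on the prescribed role atoms. The unary roots and visible directions of an individual are then independent. A direction is present with probability $1$ if one of its atoms is assigned $1$. Otherwise it is present with probability $1-(1-\beta)^u$, where $\beta$ is the probability of the role and $u$ is the number of unassigned atoms. Each individual's factor is a sum of constantly many products of such numbers, their complements, and probabilities of unary roots. So the computation is polynomial.

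**Deciding the case.** Process strings $g$ by increasing length, stopping if a nonlocal context is found. For the empty string, $\Theta_g$ contains all types. If $g_i=1$, then $\Theta_g=\Theta_{g'}$.

If $g_i=0$, start from the types in $\Theta_{g'}$ on which $Y_i^g$ vanishes. Repeatedly delete any type containing a direction whose opposite occurs in no remaining type. No type of $\Theta_g$ is ever deleted. The remaining types are realized by taking one individual of each type and all edges that their types permit. Hence they form $\Theta_g$.

The string $g$ is a context exactly when $\Theta_g\ne\emptyset$ and each $Y_j^g$ with $g_j=1$ holds on some type in $\Theta_g$. Locality is a finite test on profiles, and visibility is a finite test on pairs of types. $\square$
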